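# Algorithm for improving the eigenvalue ratio test of sphericity and its gain in power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much the sphericity test based on the ratio of the extreme eigenvalues of a beta-Wishart matrix can be improved without any loss in size or power. In both the singular and the nonsingular case, the test is admissible if and only if the matrix has rank two. For higher rank we construct a test of exactly the same size that is strictly more powerful at every nonspherical covariance matrix. The new test can also be made to reject whenever a prescribed invariant test of polynomially small size does. Consequently, as the dimension grows, there are alternatives at which its power tends to one while that of the ratio test tends to the significance level. For a fixed dimension and a growing sample size, the largest possible gain tends to zero.

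## 1. Introduction

The ratio of the largest and smallest eigenvalues of a Wishart matrix is one of the simplest statistics for testing sphericity. Sugiyama [21] obtained its null density in the real nonsingular case, and Ratnarajah et al. [17] treated the complex case. Shimizu and Hashiguchi [18] proposed the test for singular real, complex and quaternion matrices, and computed its percentage points from products of Jack polynomials. The null distribution is symmetric in the dimension $m$ and the sample size $n$. Asymptotic comparisons with other tests are available for rank-one alternatives; see Bianchi et al. [1] and, for the largest eigenvalue, Onatski et al. [15]. Such comparisons do not say whether one test is better than the ratio test at all alternatives.

Kiefer and Schwartz [11] proved admissibility results for the likelihood ratio test of sphericity, and John [10] found the locally best invariant test. For the real nonsingular problem, Cohen and Marden [5] obtained a minimal complete class of invariant tests and used it to examine the admissibility of the usual tests. Theirs is the closest earlier work, and we claim no priority for the bare statement of inadmissibility in that case. A complete class theorem, however, does not say how much can be gained. In a related problem, Marden [14] reported numerical evidence that the gain is small.

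Large gains are offered by the power enhancement principle of Fan et al. [7], which adds a rejection region of vanishing null probability to a given test. This increases the size, so the comparison holds only in the limit. Indeed, Kock and Preinerstorfer [12] showed that in many high-dimensional problems every test of asymptotic size below one can be enhanced in that sense.

In this paper, we show that the ratio test admits an exact enhancement. Any invariant rejection region of null probability at most $c(mn)^{-30}$, where $c$ depends only on the level, can be absorbed with the size unchanged and the power strictly increased everywhere. The same holds for every test that is linear in the ordered eigenvalues. Section 2 bounds the curvature of the likelihood ratio uniformly in the covariance matrix. Section 3 gives the algorithm and the main theorem. Section 4 determines the gain in power, which turns out to be far from symmetric in $m$ and $n$.

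## 2. Curvature of the likelihood ratio for a beta-Wishart matrix

Let $\mathbb F_\beta$ be $\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. We write $\operatorname{tr}$ for the real part of the trace and $|\Sigma|$ for the product of the eigenvalues of $\Sigma>0$. Let $X\in\mathbb F_\beta^{m\times n}$ have density proportional to $|\Sigma|^{-\beta n/2}\exp(-\frac\beta2\operatorname{tr}\Sigma^{-1}XX^*)$, so that $W=XX^*\sim W^\beta_m(n,\Sigma)$. The testing problem is
$$H_0:\Sigma=\sigma^2I_m\ \text{ for some }\sigma^2>0,\qquad H_1:\Sigma\text{ is not of this form}.$$
Expectation is denoted by $E_\Sigma$, and $E_0,P_0$ refer to $\Sigma=I_m$. Put
$$r=\min(m,n)\ge2,\quad M=\max(m,n),\quad N=\beta mn/2,\quad a=\beta(M-r+1)/2 .$$
Let $\ell_1>\dots>\ell_r$ be the nonzero eigenvalues of $W$, and let $x_i=\ell_i/\operatorname{tr}W$. The null density of $x$ on $D=\{x_1>\dots>x_r>0,\ \sum x_i=1\}$ is
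$$\rho(x)\propto\prod_{i}x_i^{a-1}\prod_{i<j}(x_i-x_j)^\beta .\tag{1}$$
The absolute values of the exponents in (1) add up to at most $N$.

A test is a measurable function of $X$ with values in $[0,1]$. A test $\psi$ *dominates* $\phi$ if $E_\Sigma\psi\le E_\Sigma\phi$ on $H_0$ and $E_\Sigma\psi\ge E_\Sigma\phi$ on $H_1$. It dominates $\phi$ *strictly* if the second inequality is strict at every point of $H_1$. The test $\phi$ is *admissible* if every test that dominates it has the same power function.

**Definition 1.** A function of $W/\operatorname{tr}W$ is *invariant* if it depends only on $x$. It is *balanced* if it is unchanged under $W\mapsto PWP^\top$ for every signed permutation matrix $P$. A *linear test* is the indicator of a set $\{\gamma_1\ell_1+\dots+\gamma_r\ell_r>0\}$.

Linear tests are invariant, and invariant tests are balanced. The *ratio test*, which rejects when $\ell_1/\ell_r>c_\alpha$, is linear. So are the one-sided tests based on $\ell_1/\operatorname{tr}W$, $\ell_r/\operatorname{tr}W$ and $\ell_i/\ell_j$.

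The scale of $\Sigma$ does not affect $W/\operatorname{tr}W$, so in Sections 2 and 3 we normalize alternatives by $\operatorname{tr}\Sigma^{-1}=m$. Integrating out the radius of $X\in\mathbb R^{2N}$ gives, for a bounded function $f$ of $W/\operatorname{tr}W$,
$$E_\Sigma f=|\Sigma|^{-\beta n/2}E_0\Bigl[f\cdot\bigl(\operatorname{tr}\Sigma^{-1}W/\operatorname{tr}W\bigr)^{-N}\Bigr].\tag{2}$$

**Lemma 1.** *If $f\ge0$ is bounded and balanced, then $E_\Sigma f\ge|\Sigma|^{-\beta n/2}E_0f$.*

*Proof.* The matrix $E_0[fW/\operatorname{tr}W]$ commutes with all signed permutations, so it equals $(E_0f)I_m/m$. If $E_0f>0$, then $\operatorname{tr}\Sigma^{-1}W/\operatorname{tr}W$ has mean one under $f\,dP_0/E_0f$. Apply Jensen's inequality in (2). ∎

Let $dH$ be the Haar probability measure on the $m\times m$ unitary matrices over $\mathbb F_\beta$. Vectors in $\mathbb R^r$ are extended by zeros to $\mathbb R^m$. Define
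$$b_i=(H^*\Sigma^{-1}H)_{ii}\quad(1\le i\le m),\qquad u=\langle b,x\rangle,\qquad R=\max_ib_i-\min_ib_i,$$
$$G(x)=\int u^{-N}dH-1,\qquad S(x)=\int R^2u^{-N}dH .$$
Note that $S>0$ under $H_1$. For invariant $f$, formula (2) becomes
$$E_\Sigma f=|\Sigma|^{-\beta n/2}E_0[f(1+G)].\tag{3}$$
Near the null hypothesis, $G$ can be expanded in Jack polynomials. We need estimates that hold for all $\Sigma$, and we therefore work with the integral.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. For every $\Sigma$, every $x\in D$, and every $v\in\mathbb R^r$ with $\sum v_i=0$ and $\|v\|_\infty=1$,*
$$0\le G(x)\le2N^2S(x),\qquad|\partial_vG(x)|\le\frac{6N^2}{x_r}S(x),\qquad\partial_v^2G(x)\ge\frac{c_0}{m^3}S(x).$$

*Proof.* The $b_i$ are positive and exchangeable, and their sum is $m$. Hence
$$\int u\,dH=1,\qquad\int\langle b,v\rangle\,dH=0,\qquad|u-1|\le R .$$
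The average of $u$ over the permutations of $b$ is one, and $R$ is unchanged by these permutations. Jensen's inequality therefore gives
$$\int R^2dH\le S(x).\tag{4}$$

For the first bound, write $G=\int\{u^{-N}-1+N(u-1)\}\,dH$. The integrand is nonnegative. For $u\ge1$ it is at most $N^2(u-1)^2$. For $u\le1$, using $1-u^N\le N(1-u)$ twice, it is at most
$$u^{-N}N(1-u)(1-u^N)\le N^2(1-u)^2u^{-N}.$$
Now apply (4).

For the second bound, write $\partial_vG=-N\int\langle b,v\rangle(u^{-N-1}-1)\,dH$. We have $|\langle b,v\rangle|\le u/x_r$ and $|\langle b,v\rangle|\le rR\le R/x_r$. Since $u+R\ge1$, we also have $\min(u,R)\le2uR$. Moreover,
$$|u^{-N-1}-1|\le(N+1)R\max(1,u^{-N-1}).$$
The integrand is thus at most $(N+1)R^2(2u^{-N}+1)/x_r$ in absolute value, and (4) gives the bound.

For the third bound, we start from
$$\partial_v^2G=N(N+1)\int\langle b,v\rangle^2u^{-N-2}dH .$$
Fix $i\ne j$ in $\{1,\dots,m\}$, labelled so that $x_i\ge x_j$. Replace $H$ by $HO_t$, where $O_t$ is the real rotation through the angle $t$ in the $(i,j)$ plane. Only $b_i$ and $b_j$ change. After a shift of $t$, they are
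$$b_i=p+q\sin^2t,\qquad b_j=p+q\cos^2t,\qquad\text{with }|b_i-b_j|\le q\le m .$$
Consequently $u=u_0(1+\omega\sin^2t)$, where $0<u_0\le m$ and $0\le\omega u_0\le q$. If $q(v_i-v_j)\ne0$, then $\langle b,v\rangle=q(v_i-v_j)(\sin^2t-d)$ for some real $d$. The inequality in the Appendix gives, with an absolute constant $c>0$,
$$\int_0^{2\pi}\frac{\langle b,v\rangle^2}{u^{N+2}}\,dt\ \ge\ \frac{c\,q^2(v_i-v_j)^2}{(u_0+N\omega u_0)^2}\int_0^{2\pi}\frac{dt}{u^{N}}\ \ge\ \frac{c\,(v_i-v_j)^2}{(N+1)^2m^2}\int_0^{2\pi}\frac{(b_i-b_j)^2}{u^{N}}\,dt .$$
This is trivial when $q(v_i-v_j)=0$. Integrating over $H$, we obtain
$$\partial_v^2G\ge\frac{c\,(v_i-v_j)^2}{2m^2}\int(b_i-b_j)^2u^{-N}dH.\tag{5}$$

Join an index at which $v$ is largest to one at which it is smallest. Join every other index to whichever of these two differs more from it in the value of $v$. The result is a tree on $\{1,\dots,m\}$ of diameter at most three, with $|v_i-v_j|\ge1/2$ on each edge. Hence $R^2\le3\sum_{\text{edges}}(b_i-b_j)^2$. Summing (5) over the $m-1$ edges completes the proof. ∎

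## 3. Algorithm for improving a linear test

In this section, except in Corollary 1, we assume $r\ge3$. Let $\phi=1\{\lambda(x)>0\}$ be a linear test of size $\alpha\in(0,1)$, where $\lambda(x)=\langle\gamma,x\rangle$ and $\max\gamma_i-\min\gamma_i=1$. Choose $w,v\in\mathbb R^r$, each with coordinate sum zero and maximum norm one, such that
$$\lambda(w)=1,\qquad\lambda(v)=0 .$$
A difference of two coordinate vectors serves as $w$, and $v$ exists because $r\ge3$. Put $\alpha_*=\min(\alpha,1-\alpha)$ and
$$\varepsilon=\frac{\alpha_*}{4N},\quad g=\frac{\varepsilon^2}{r^3},\quad s=\frac g{8N},\quad\xi=\frac{c_0s^2}{16m^3},\quad h=\frac{\xi g}{24N^2},\quad\eta=\frac\xi{N^2}.\tag{6}$$
With $x_{r+1}=0$, define
$$A=\{x\in D:\ 0<\lambda(x)\le h,\ \ x_i-x_{i+1}\ge g\ \text{ for }1\le i\le r\},\qquad x^\pm=x-hw\pm sv .$$

The idea is to move rejection probability from each $x\in A$ to the two accepted points $x^\pm$. The spreading in the direction $v$ gains more power than the step across the boundary loses. The surplus allows us to save part of the size.

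**Lemma 3.** *For $x\in A$ we have $x^\pm\in D$, $\lambda(x^\pm)\le0$ and $\rho(x)\le2\rho(x^\pm)$. Moreover, for every $\Sigma$,*
$$\tfrac12\{G(x^+)+G(x^-)\}\ge(1+\eta)G(x)+\xi S(x).$$

*Proof.* Let $\sum z_i=0$ and $\|z\|_\infty\le2s$. On passing from $x$ to $x+z$, each of $x_i$, $x_i-x_j$ and $u$ has a relative change of at most $1/(2N)$. Thus $x+z\in D$. Since $(1-\frac1{2N})^N\ge\frac12$, both $\rho(x+z)/\rho(x)$ and $S(x+z)/S(x)$ lie in $[\frac12,2]$, unless $S\equiv G\equiv0$. As $h\le s$ and $\lambda(x^\pm)=\lambda(x)-h$, the first assertions follow.

Lemma 2 now gives
$$G(x-hw)\ge G(x)-\frac{24N^2h}{g}S(x)=G(x)-\xi S(x),$$
$$\tfrac12\{G(x^+)+G(x^-)\}\ge G(x-hw)+\frac{c_0s^2}{4m^3}S(x)=G(x-hw)+4\xi S(x).$$
It also gives $\eta G(x)\le2\xi S(x)$. These three inequalities prove the lemma. ∎

Next we show that $A$ is not too small. We use the following inequality of Lovász and Simonovits [13]. If $\mu$ has a log-concave density on a convex body of diameter $d$, and the body is partitioned into measurable sets $K_1,K_2,K_3$, then
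$$\mu(K_3)\ge d^{-1}\operatorname{dist}(K_1,K_2)\min\{\mu(K_1),\mu(K_2)\}.\tag{7}$$

**Lemma 4.** $P_0(A)\ge\alpha_*\varepsilon h/32$.

*Proof.* Let $\mu$ be the probability measure on $K=\{y_1\ge\dots\ge y_r\ge0,\ |y|\le1\}$ with density proportional to
$$f(y)=\prod_iy_i^{2a-1}\prod_{i<j}(y_i-y_j)^\beta(y_i+y_j)^\beta .$$
The null density of the singular values of $X$ is proportional to $f(y)e^{-\beta|y|^2/2}$, and $f$ is homogeneous of degree $2N-r$. Hence $x_i=y_i^2/|y|^2$ has the law (1) under $\mu$. Since $2a\ge1$, the function $f$ is a product of nonnegative powers of linear forms that are nonnegative on $K$. In particular, it is log-concave.

Let $y^0=r^{-3/2}(r,r-1,\dots,1)\in K$ and $K'=\varepsilon y^0+(1-\varepsilon)K$. Since $f(\varepsilon y^0+(1-\varepsilon)y)\ge(1-\varepsilon)^{2N-r}f(y)$,
$$\mu(K')\ge(1-\varepsilon)^{2N}\ge1-\alpha_*/2 .$$
On $K'$ we have $x_i-x_{i+1}\ge(y_i-y_{i+1})^2\ge g$, where $y_{r+1}=0$, and $|y|\ge\varepsilon/2$. The gradient of $y\mapsto\lambda(x)$ has coordinates $2(\gamma_i-\lambda)y_i/|y|^2$, so its norm on $K'$ is at most $4/\varepsilon$.

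Partition $K'$ into $K_1=\{\lambda\le0\}$, $K_2=\{\lambda>h\}$ and $K_3=\{0<\lambda\le h\}$. Then $P_0(A)\ge\mu(K_3)$ and $\operatorname{dist}(K_1,K_2)\ge\varepsilon h/4$. If $\mu(K_3)\ge\alpha_*/4$, there is nothing to prove. Otherwise $\mu(K_1)$ and $\mu(K_2)$ are at least $\alpha_*/4$, and (7) with $d\le2$ gives the result. ∎

**Algorithm 1.**

Input: a linear test $\phi$ of size $\alpha$ and a balanced test $\chi$. Output: a test $\psi$.

1. Choose $w$ and $v$, and compute the constants (6).
2. For $y\in D$, set
$$\phi_0(y)=\phi(y)-\frac{1+\eta}2\,1_A(y)+\frac14\sum_\pm\frac{(1_A\rho)(y+hw\mp sv)}{\rho(y)} .$$
3. Set $\psi_1=\max(\phi_0,\chi)$, and return
$$\psi=\psi_1+\frac{\alpha-E_0\psi_1}{1-E_0\psi_1}(1-\psi_1).$$

**Example 1.** Let $e_1,\dots,e_r$ be the coordinate vectors. For the ratio test we may take
$$\gamma=\frac{e_1-c_\alpha e_r}{1+c_\alpha},\qquad w=e_1-e_r,\qquad v=\frac{c_\alpha e_1+e_r}{1+c_\alpha}-e_2 .$$
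The direction $v$ moves the second eigenvalue, which the ratio test ignores.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $\beta\in\{1,2,4\}$ and $\min(m,n)\ge3$. Let $\phi$ be a linear test of size $\alpha\in(0,1)$, and let $\chi$ be a balanced test of size at most*
$$\delta=c_1\,\alpha_*^{12}\,(mn)^{-30}.$$
*Then Algorithm 1 returns a test $\psi\ge\chi$ of size exactly $\alpha$ such that*
$$E_\Sigma\psi>E_\Sigma\phi\quad\text{for every nonspherical }\Sigma .$$
*If $\chi$ is invariant, so is $\psi$.*

*Proof.* By Lemma 3, the last term in $\phi_0$ is at most one and vanishes where $\phi=1$. Since $\phi=1$ on $A$ and $\eta\le1$, the function $\phi_0$ is a test. For any continuous $F$ on $D$, a translation of variables gives
$$E_0[(\phi_0-\phi)F]=\frac12\int_A\Bigl\{\frac{F(x^+)+F(x^-)}2-(1+\eta)F(x)\Bigr\}\rho(x)\,dx.\tag{8}$$
Taking $F=1$ shows that $E_0\phi_0=\alpha-\delta'$, where $\delta'=\eta P_0(A)/2$. By Lemma 4 and (6),
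$$\delta'\ge\frac{\alpha_*\varepsilon\eta h}{64}=\frac{c\,\alpha_*^{12}}{m^6r^{15}N^{19}}$$
with an absolute constant $c>0$. Since $m^6r^{15}\le(mn)^{11}$ and $N\le2mn$, we have $\delta'\ge\delta$ for a suitable $c_1$. Hence $E_0\psi_1\le\alpha$. It follows that $\psi$ is a balanced test of size $\alpha$ with $\psi\ge\max(\phi_0,\chi)$, and that it is invariant if $\chi$ is.

Let $\Sigma$ be nonspherical. Lemma 3 and (8) give $E_0[(\phi_0-\phi)G]>0$. By (3),
$$E_\Sigma(\phi_0-\phi)>-|\Sigma|^{-\beta n/2}\delta' .$$
The function $\psi-\phi_0$ is nonnegative and balanced, with null mean $\delta'$. By Lemma 1,
$$E_\Sigma(\psi-\phi_0)\ge|\Sigma|^{-\beta n/2}\delta' .$$
Adding the two inequalities proves the theorem. ∎

**Corollary 1.** *At every level $\alpha\in(0,1)$, the ratio test is admissible if and only if $\min(m,n)=2$.*

*Proof.* For $r\ge3$, apply Theorem 1 with $\chi=0$. Let $r=2$, and let $\psi$ dominate the ratio test $\phi$. Power functions are continuous, so $E_{\sigma^2I}\psi=\alpha$ for every $\sigma^2$. Under $H_0$, the statistic $T=\operatorname{tr}W$ is complete, sufficient and independent of $x$. Hence $E_0[\psi\mid T]=E_0[\phi\mid T]=\alpha$.

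Fix a nonspherical $\Sigma$ and average the law of $X$ over the covariances $H\Sigma H^*$. The density of this mixture with respect to $P_0$ is proportional to $e^{\beta T/2}\int e^{-\beta Tu/2}dH$. For fixed $T$, this is a strictly convex function of $x=(x_1,1-x_1)$ that is symmetric about $x_1=1/2$. It is therefore strictly increasing in $\ell_1/\ell_2$. The power of $\psi$ against the mixture is at least that of $\phi$. The uniqueness part of the Neyman–Pearson lemma, applied given $T$, yields $\psi=\phi$ almost everywhere. ∎

Randomization can be removed when $\psi$ is invariant. The function $G$ is convex and symmetric in $x_1,\dots,x_r$, so for every $\Sigma$ it is nondecreasing along each ray from $(1/r,\dots,1/r)$. On each ray, replace $\psi$ by the indicator of a terminal segment with the same conditional null probability. This preserves the size and, by (3), does not decrease the power.

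The exponent $30$ has not been optimized, and for small $m$ and $n$ the guaranteed gain is minute. What matters in the next section is that $\delta$ decreases only polynomially.

## 4. Gain in power

Throughout this section, $\alpha$ and $\beta$ are fixed. Each auxiliary test $\chi$ below has size at most $\delta$ for all sufficiently large indices; for the remaining indices we take $\chi=0$. The first result covers every sequence of singular problems with $n\ge3$ and $m\to\infty$.

**Theorem 2.** *Let $m\to\infty$, with $n=n_m\ge3$ and $\log n=o(m)$. Let $\phi_m$ be linear tests of size $\alpha$. Then there are tests $\psi_m$ of size $\alpha$ and covariances $\Sigma_m$ such that $\psi_m$ strictly dominates $\phi_m$ for every $m\ge3$, and*
$$E_{\Sigma_m}\phi_m\to\alpha,\qquad E_{\Sigma_m}\psi_m\to1.\tag{9}$$

*Proof.* Define $\tau>0$ by $\cosh(\tau/2)^{\beta n}=(mn)^{33}$, and let $\Sigma_m=\operatorname{diag}(e^{-2\tau},1,\dots,1)$. Let $\chi$ be the test of Hartley [8] that rejects when $\max_iW_{ii}>e^\tau\min_iW_{ii}$. It is balanced. For independent chi-square variables $Q_1,Q_2$ with $\beta n$ degrees of freedom, Chernoff's bound gives
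$$\Pr(Q_1\ge e^\tau Q_2)\le\cosh(\tau/2)^{-\beta n}.$$
Hence $E_0\chi\le m^2(mn)^{-33}$ and $1-E_{\Sigma_m}\chi\le(mn)^{-33}$. Theorem 1 supplies $\psi_m\ge\chi$.

For the first limit in (9) we use the second moment method. Put $\vartheta=1-e^{-2\tau}$. By invariance, $E_{\Sigma_m}\phi_m$ equals the power against the mixture of the alternatives $I_m-\vartheta zz^*$, where $z$ is uniform on the unit sphere. Let $z'$ be an independent copy of $z$, so that $T=|z^*z'|^2$ has the beta distribution with parameters $\beta/2$ and $\beta(m-1)/2$. A Gaussian integration shows that the likelihood ratio of the mixture has null second moment
$$E(1-\vartheta^2T)^{-\beta n/2}\le E(1-T)^{-\beta n\vartheta^2/2}=\frac{\mathrm B\bigl(\beta/2,\ \beta(m-1-n\vartheta^2)/2\bigr)}{\mathrm B\bigl(\beta/2,\ \beta(m-1)/2\bigr)},$$
provided $n\vartheta^2<m-1$. Since $\vartheta^2\le\min(1,4\tau^2)\le C\log\cosh(\tau/2)$, we have $n\vartheta^2=O(\log mn)=o(m)$. The right side thus tends to one, and the total variation distance between the mixture and $P_0$ tends to zero. ∎

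The contrast with Corollary 1 is sharp. With two observations nothing can be gained in any dimension, and with three the gain can tend to $1-\alpha$.

The tests in Theorem 2 use the coordinate axes. When $m$ and $n$ are proportional, the same gain can be obtained from the eigenvalues alone.

**Theorem 3.** *Let $r\to\infty$ with $r/M\to\zeta\in(0,1)$, in either the singular or the nonsingular case. Let $\phi_m$ be the test of size $\alpha$ that rejects for large $\ell_1/\ell_r$, or for large $\ell_1/\operatorname{tr}W$. Then there are invariant tests $\psi_m$ of size $\alpha$ that strictly dominate $\phi_m$, and covariances $\Sigma_m$, such that (9) holds.*

*Proof.* Let $z_1,\dots,z_M$ be independent standard Gaussian vectors in $\mathbb F_\beta^r$. With $k=\lceil\log r\rceil$, put
$$V=\sum_{j\le M}z_jz_j^*,\qquad V'=\sum_{j\le M-k}z_jz_j^* .$$
Let $\ell_i$ and $\ell_i'$ be their eigenvalues. The $\ell_i$ have the null law. We use two known facts.

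- The variables $\ell_1/M$ and $\ell_r/M$ converge in probability to $(1\pm\sqrt\zeta)^2$. The proof of Silverstein [19] applies to all $\beta$ through the bidiagonal model of [6].
- The variable $r^{-1/3}(\ell_1-\ell_2)$ converges in law to an almost surely positive limit. This follows from Theorem 1.4 and Proposition 3.5 of Ramírez et al. [16].

*Step 1: the test $\phi_m$ does not distinguish $V'$ from $V$.* The test rejects when $\ell_1>c\bar\ell$, where $\bar\ell$ is either $\ell_r$ or the mean of $\ell_2,\dots,\ell_r$. The first fact gives $c=O(1)$.

We have $\ell_i'\le\ell_i$ for all $i$. Evaluating $V'$ at the top eigenvector of $V$, and using the exchangeability of the $z_j$, gives $E(1-\ell_1'/\ell_1)\le k/M$. Evaluating $V$ at the bottom eigenvector of $V'$ gives $E(\ell_r-\ell_r')\le k$. Also $E\operatorname{tr}(V-V')=rk$. Hence $\ell_1-c\bar\ell$ changes by $O_P(k)$ when $V$ is replaced by $V'$.

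Given $\ell_2,\dots,\ell_r$, the gap $\ell_1-\ell_2$ has a density of the form
$$p(y)=e^{-\beta y/2}q(y),\qquad q(y)\propto(y+\ell_2)^{a-1}\prod_{j\ge2}(y+\ell_2-\ell_j)^\beta\qquad(y>0).$$
For large $r$ we have $a\ge1$, so $\log q(e^t)$ is convex in $t$. By the arithmetic–geometric mean inequality, for $y\ge1$,
$$1=\int_{\mathbb R}ye^tp(ye^t)\,dt\ge y\int_{\mathbb R}\sqrt{p(ye^t)p(ye^{-t})}\,dt\ge y\,p(y)\int_{\mathbb R}e^{-\beta y(\cosh t-1)/2}dt\ge2e^{-\beta/2}\sqrt y\,p(y).$$
It follows that
$$\Pr(|\ell_1-c\bar\ell|\le k^2)\le\Pr(\ell_1-\ell_2\le r^{1/4})+e^{\beta/2}k^2r^{-1/8},$$
which tends to zero by the second fact. Therefore
$$\Pr\{\phi_m(V)\ne\phi_m(V')\}\to0.\tag{10}$$

*Step 2: a test of size at most $\delta$ does distinguish them.* The normalized eigenvalues of $V'$ have the density $\rho'$ obtained from (1) by replacing $a$ with $a'=a-\beta k/2$. Let $\chi=1\{\rho'>\rho\}$, which rejects for small $\prod x_i$. By the Laguerre form of Selberg's integral, $\int_D\prod x_i^{t-1}\prod_{i<j}(x_i-x_j)^\beta dx$ is a constant multiple of $e^{\Lambda(t)}$, where
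$$\Lambda(t)=\sum_{j=0}^{r-1}\log\Gamma(t+\beta j/2)-\log\Gamma\{rt+\beta r(r-1)/2\}.$$
Since $(\log\Gamma)''(t)\sim1/t$ as $t\to\infty$, we have, uniformly for $t\in[a',a]$,
$$\Lambda''(t)\to\frac2\beta\{-\log(1-\zeta)-\zeta\}>0 .$$
For large $r$, both error probabilities of $\chi$ are therefore at most
$$\int_D\sqrt{\rho\rho'}=\exp\Bigl\{\Lambda\Bigl(\frac{a+a'}2\Bigr)-\frac{\Lambda(a)+\Lambda(a')}2\Bigr\}\le e^{-c'k^2}$$
with some $c'>0$. This is eventually smaller than $\delta$. Theorem 1 gives an invariant $\psi_m\ge\chi$, and $E\chi(V')\to1$.

*Step 3: the matrix $V'$ corresponds to an alternative.* Suppose $m>n$, and let $\Sigma=\operatorname{diag}(I_{m-k},\sigma I_k)$. Then $X^*X$ has the law of $V'+\sigma(V-V')$. The tests $\phi_m$ and $\chi$ are continuous almost everywhere, so their powers tend to $E\phi_m(V')$ and $E\chi(V')$ as $\sigma\downarrow0$. By (10) and Step 2, a sufficiently small $\sigma=\sigma_m>0$ gives (9).

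Suppose $m<n$. The matrix beta variable $B=V^{-1/2}V'V^{-1/2}$ is independent of $V$, and it is positive definite for large $r$. Given $B$, the matrix $B^{1/2}VB^{1/2}$ has the law $W_m^\beta(n,B)$ and the same eigenvalues as $V'$. Thus
$$E_B\phi_m-\alpha=E[\phi_m(V')-\phi_m(V)\mid B],\qquad E_B\chi=E[\chi(V')\mid B].$$
By (10) and Step 2, the mean of $|E_B\phi_m-\alpha|+1-E_B\chi$ tends to zero. Take for $\Sigma_m$ a value of $B$ at which this quantity does not exceed its mean. ∎

The improved test can also be made consistent over a whole class of alternatives. Let
$$d(\Sigma)^2=\operatorname{tr}\bigl(m\Sigma/\operatorname{tr}\Sigma-I_m\bigr)^2 .$$
The separation in the next corollary is within a logarithmic factor of the rate $m/n$ that Cai and Ma [3] showed to be optimal for testing $\Sigma=I_m$.

**Corollary 2.** *Let $n\to\infty$ and $m=m_n\ge3$. Any sequence of linear tests of size $\alpha$ is strictly dominated by invariant tests whose power tends to one uniformly over $\{\Sigma:d(\Sigma)^2\ge(m/n)\log^4(mn)\}$.*

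*Proof.* We use a $U$-statistic of the type introduced by Chen et al. [4]. Let $X_i$ be the columns of $X$, and put
$$Y_i=X_iX_i^*-\frac{|X_i|^2}mI_m,\qquad U=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{tr}Y_iY_j .$$
Reject when $U>(m/n)\log^3(mn)\,(\operatorname{tr}W/mn)^2$. Let $\chi$ be the conditional probability of this event given the sufficient statistic $W$. It is an invariant test.

Normalize $\operatorname{tr}\Sigma=m$, and write $d=d(\Sigma)$. Then $E_\Sigma U=d^2$. The first projection $X_1^*(\Sigma-I_m)X_1$ has variance at most $2d^2(1+d)^2$. The kernel $|X_1^*X_2|^2-|X_1|^2|X_2|^2/m$ has second moment at most $C(\operatorname{tr}\Sigma^2)^2=C(m+d^2)^2$. Hence
$$\operatorname{Var}_\Sigma U\le C\{d^2(1+d)^2/n+(m+d^2)^2/n^2\}.$$
Uniformly over the stated alternatives, $U/d^2\to1$ in probability and $\operatorname{tr}W/mn=O_P(1)$. Thus $E_\Sigma\chi\to1$ uniformly.

Under $P_0$, the statistic $U$ is a Gaussian polynomial of degree four. Hypercontractivity [9, Chapter 5] gives $\|U\|_p\le p^2\|U\|_2\le Cp^2m/n$ for $p\ge2$. Markov's inequality with $p=\log(mn)$ yields
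$$E_0\chi\le\{4C/\log(mn)\}^{\log(mn)}+P_0(\operatorname{tr}W<mn/2).$$
Both terms decrease faster than every power of $mn$, so Theorem 1 applies. ∎

Finally, we show that the growth of the dimension is necessary for a large gain.

**Theorem 4.** *Let $m$ be fixed and $n\to\infty$. If $\psi_n$ dominates the ratio test $\phi_n$ of size $\alpha$, then $\sup_\Sigma(E_\Sigma\psi_n-E_\Sigma\phi_n)\to0$.*

*Proof.* Suppose that, along a subsequence, the difference at $\Sigma_n$ is at least $\epsilon>0$. After rescaling the argument of $\psi_n$, we may assume $\operatorname{tr}\Sigma_n=m$. Write $W=\Sigma_n^{1/2}W_0\Sigma_n^{1/2}$, where $W_0$ has the null law. The condition number of $W$ is at least that of $\Sigma_n$ divided by that of $W_0$. The latter is $1+O_P(n^{-1/2})$, and $c_\alpha=1+O(n^{-1/2})$. Since $E_{\Sigma_n}\phi_n\le1-\epsilon$, the matrices $\sqrt n(\Sigma_n-I_m)$ are bounded. We may assume that they converge to some $\Xi_0$.

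The models $\Sigma=I_m+\Xi/\sqrt n$ are locally asymptotically normal. The limit experiment observes the weak limit $Y$ of $\sqrt n(W/n-I_m)$, whose density is proportional to $\exp\{-\beta\operatorname{tr}(Y-\Xi)^2/4\}$. Power functions are equicontinuous on bounded sets of $\Xi$, because the Hellinger distances are uniformly Lipschitz there. Along a further subsequence, the power of $\psi_n$ therefore converges locally uniformly. By the asymptotic representation theorem [22, Theorem 15.1], the limit is the power function of a test $\psi(Y)$.

The power of $\phi_n$ converges to $P_\Xi(Y\notin K)$, where $K=\{Y:\lambda_{\max}(Y)-\lambda_{\min}(Y)\le c\}$ is closed and convex. Thus $E_\Xi\psi\ge P_\Xi(Y\notin K)$ for all $\Xi$, with equality at $0$ and strict inequality at $\Xi_0$.

We finish with the argument of Birnbaum [2] and Stein [20]. Suppose that $\psi<1$ on a set of positive measure outside $K$. Then the same is true in some half-space $\{\operatorname{tr}\Xi Y>d\}$ disjoint from $K$. As $t\to\infty$,
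$$\frac{E_{t\Xi}(1-\psi)}{P_{t\Xi}(K)}=\frac{E_0[(1-\psi)\,e^{\beta t(\operatorname{tr}\Xi Y-d)/2}]}{E_0[1_K\,e^{\beta t(\operatorname{tr}\Xi Y-d)/2}]}\to\infty,$$
although the left side is at most one. Hence $\psi=1$ almost everywhere outside $K$. Equality at $\Xi=0$ then forces $\psi=0$ almost everywhere on $K$. This contradicts the strict inequality at $\Xi_0$. ∎

For example, the ratio tests for $(m,n)=(3,M)$ and $(m,n)=(M,3)$ have the same null distribution and the same percentage points. As $M\to\infty$, the largest gain available from a dominating test tends to zero for the first. For the second, which is singular, a gain tending to $1-\alpha$ is attained.

## Appendix. An integral inequality

For $N\ge2$, $\omega\ge0$ and $d\in\mathbb R$,
$$\int_0^{2\pi}\frac{(\sin^2t-d)^2}{(1+\omega\sin^2t)^{N+2}}\,dt\ \ge\ \frac{1}{512\pi e^2(1+N\omega)^2}\int_0^{2\pi}\frac{dt}{(1+\omega\sin^2t)^N}.$$

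By symmetry, we may integrate over $[0,\pi/2]$. Put $t_0=(1+N\omega)^{-1/2}\le1$. By Bernoulli's inequality, the integral on the right is at most
$$\int_0^{\pi/2}\frac{dt}{1+N\omega\sin^2t}=\frac{\pi t_0}2 .$$

On $[0,t_0]$, the denominator on the left is at most $(1+1/N)^{N+2}\le e^2$. We have $\sin^2t\le t_0^2/16$ on $[0,t_0/4]$, and $\sin^2t\ge(2t/\pi)^2\ge3t_0^2/16$ on $[3t_0/4,t_0]$. On one of these two intervals, therefore, $|\sin^2t-d|\ge t_0^2/16$ throughout. The integral on the left is thus at least $t_0^5/(1024e^2)$, and the inequality follows.
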